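# Semigroup Regularization Does Not Force a Flow: Smooth Diffeomorphic Counterexamples on ℝ³ and on Open Boxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffeomorphic image registration often represents a deformation as the flow of a stationary velocity field. The SGDIR method of Matinkia and Ray avoids integrating such a field by enforcing the rule $\phi_{2t-1}=\phi_t\circ\phi_{t-1}=\phi_{t-1}\circ\phi_t$. Its main proposition states that a differentiable family obeying this rule, with $\phi_0=Id$, is a flow. We show that on $\mathbb R^3$ and on open boxes, with no condition at infinity or at the boundary, this fails even for jointly $C^\infty$ families of diffeomorphisms. We construct exact solutions with endpoints $\phi_{\pm1}=E_\pm\times Id$, where $E_+$ and $E_-$ are arbitrary orientation-preserving smooth diffeomorphisms in two variables. In particular, the rule does not imply inverse consistency. Imposing inverse consistency at all times does not repair the proposition: the final deformation can still have no differentiable square root, and is then not the time-one map of any stationary $C^1$ field.

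## 1 Introduction

Diffeomorphic image registration aligns two images by a smooth and smoothly invertible deformation. A standard way to obtain one is to integrate a stationary velocity field by scaling and squaring [4, 5]. The resulting maps satisfy $\phi_s\circ\phi_t=\phi_{s+t}$ for all pairs of times.

SGDIR [1, 2] predicts $\phi_t$ directly and tests this identity only on the pairs $(t,t-1)$ and $(t-1,t)$. The justification is [1, Proposition 1], according to which these pairs already force a differentiable family to be a flow. Inverse consistency is deduced as a consequence.

The argument given there has a gap. Its Corollary 1 infers from the invertibility of $\phi_s\circ\phi_t$ that this map is again a member of the family. One might expect stronger hypotheses to close the gap, since the proposition is true for $C^1$ families of translations. In this paper we show that the strongest hypotheses of differentiability and invertibility do not suffice. Our contributions, on $\mathbb R^3$ and on open boxes without boundary conditions, are the following:

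- We construct jointly $C^\infty$ families of diffeomorphisms that have zero semigroup loss and are not flows.
- We prescribe the two endpoints independently, among all products of an orientation-preserving planar diffeomorphism with the identity.
- We show that the proposition remains false if $\phi_{-t}=\phi_t^{-1}$ is assumed for every $t$.

## 2 Related Works

### 2.1 Composition Rules on Restricted Sets of Times

For translations $\phi_t(x)=x+f(t)e$, the SGDIR rule reads
$$f(s)=f\left(\tfrac{s+1}{2}\right)+f\left(\tfrac{s-1}{2}\right).$$
If $f$ is $C^1$, then $f'(s)$ equals an average of $f'$ over arbitrarily fine grids, so $f$ is linear. This argument goes back to Artin [6], and Paneah proved a more general theorem (see [7]).

The closest earlier result is due to Shalit [7], who constructed continuous nonlinear solutions. They give families that obey the rule and are not flows, but they are not $C^1$ in time. We know of no earlier jointly smooth counterexample consisting of diffeomorphisms. The later method [3] uses a different, two-parameter constraint, which we do not study.

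### 2.2 Tools from Transformation Groups

Our construction combines four classical ideas: infinite products of conjugates with disjoint supports [8], fragmentation of isotopies [9], ping-pong estimates [10], and deformation by elements of centralizers, known as bending [11]. We prove the versions we need. We also use the fact that every orientation-preserving smooth diffeomorphism of $\mathbb R^2$ is smoothly isotopic to the identity [12, §6].

## 3 Preliminaries

Let $\Omega=\Omega'\times J$ be a product of three open intervals, bounded or not, where $\Omega'$ is the product of the first two. A *smooth family* is a family of diffeomorphisms of $\Omega$ onto itself that is jointly $C^\infty$ in the point and the parameters. Its inverses then form a smooth family as well. We write composition as a product, and $\exp X$ for the time-one map of a vector field $X$.

The SGDIR regularizer is
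$$\mathcal L^t_{\rm semigroup}=\|\phi_{2t-1}-\phi_t\phi_{t-1}\|_2+\|\phi_{2t-1}-\phi_{t-1}\phi_t\|_2,\qquad t\in[0,1].$$
Put $\sigma_0(s)=(s-1)/2$ and $\sigma_1(s)=(s+1)/2$. For a smooth family, the regularizer vanishes for all $t$ exactly when
$$\phi_s=\phi_{\sigma_0s}\,\phi_{\sigma_1s}=\phi_{\sigma_1s}\,\phi_{\sigma_0s},\qquad s\in[-1,1].\tag{1}$$

For a binary word $w=a_1\cdots a_k$, define
$$\sigma_w=\sigma_{a_1}\circ\cdots\circ\sigma_{a_k},\qquad [w]=\sigma_w([-1,1]),\qquad \phi^w(r)=\phi_{\sigma_wr}.$$
Appending a letter gives a subinterval of $[w]$. Prepending a letter gives one of the two intervals to which Eq. (1) links $[w]$. On $[w]$, the rule is
$$\phi^w=\phi^{0w}\phi^{1w}=\phi^{1w}\phi^{0w}.\tag{2}$$
A set of words is *prefix-free* if none is a prefix of another. The corresponding intervals then have disjoint interiors.

A *splitting* of a family $F$ is a collection of families $F_w$, for $|w|\le3$, such that $F_\emptyset=F$ and
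$$F_w=F_{0w}F_{1w}=F_{1w}F_{0w}\qquad(|w|<3)$$
at each parameter value. Its *leaves* are the $F_j$ with $j\in\{0,1\}^3$. Shorter trees are completed with identity factors, which we call *trivial* leaves. Splittings of vector fields are defined in the same way, using sums of commuting fields and completing with zeros.

## 4 Proposed Construction

**Theorem 1.** *Let $E_+$ and $E_-$ be orientation-preserving $C^\infty$ diffeomorphisms of $\Omega'$. There is a smooth family $(\phi_t)_{t\in[-1,1]}$ of orientation-preserving diffeomorphisms of $\Omega$ such that*

1. *Eq. (1) holds at every point of $\Omega$ and every time;*
2. *$\phi_t=Id$ for all $t$ in a neighborhood of $0$;*
3. *$\phi_1=E_+\times Id$ and $\phi_{-1}=E_-\times Id$.*

*If $E_-=E_+^{-1}$, the family can also be chosen with $\phi_{-t}=\phi_t^{-1}$ for all $t$.*

*Proof.* See Appendix 7.4. ∎

By item 2, the family has the form $x+t\mathbf F(x,t)$ used in [1], with $\mathbf F$ smooth. Its velocity at $t=0$ is zero, so it is not a flow unless it is constant.

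The obstacle to smoothness is that Eq. (1) passes any variation of $\phi$ down to time intervals of length $2^{-k}$. For translations, these variations must add up to the original one. They therefore cannot decay quickly enough.

We instead move the variations out of every compact subset of $\Omega$. A variation is stored as a conjugator $\kappa$, in a map $\kappa g\kappa^{-1}$ where $g$ belongs to a fixed finite set of shears. Splitting $g$ into commuting shears splits $\kappa g\kappa^{-1}$ as Eq. (1) requires. Before each splitting, we may multiply $\kappa$ by any map commuting with $g$. The shears are chosen so that these multiplications push the support of $\kappa$ to infinity along every branch. Each compact set then sees only finitely many variations, which makes the family smooth.

Appendix 7.1 constructs the shears, Appendix 7.2 moves the conjugators, and Appendix 7.3 allocates the time intervals.

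## 5 Results

### 5.1 Consequences for the Regularizer

**Corollary 1.** *Among smooth families with $\phi_0=Id$:*

(a) *Eq. (1) on $\Omega$ does not imply $\phi_{-1}\phi_1=Id$.*

(b) *On $\mathbb R^3$, there is a solution of Eq. (1) with $\phi_{-t}=\phi_t^{-1}$ for all $t$ and $\phi_1=\operatorname{diag}(-2,-\tfrac12,1)$. This map has no differentiable square root. Hence it is not the time-one map of a stationary $C^1$ field.*

(c) *For each compact $K\subset\Omega$, a family from Theorem 1 can be modified to have compact support in $\Omega$, so that it is unchanged on $K$ and still satisfies Eq. (1) at every point of $K$.*

*Proof.* See Appendix 7.5. ∎

Conjugation transfers (b) to any open box. Taking products with the identity extends the counterexamples to every dimension above three.

### 5.2 Effect of the Choice of Time Pairs

The failure depends on which pairs of times are tested. Suppose a smooth family with $\phi_0=Id$ satisfies $\phi_{2t}=\phi_t\phi_t$ for $|t|\le\frac12$, and let $\mathbf v=\partial_t\phi_t|_{t=0}$. Then $\phi_t=(\phi_{t/2^k})^{2^k}$, and $\phi_\tau(x)=x+\tau\mathbf v(x)+O(\tau^2)$ locally uniformly.

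By the standard convergence theorem for one-step methods, $\phi_t(x)$ is the integral curve of $\mathbf v$ through $x$ for as long as that curve exists. It exists on all of $[-1,1]$, because $\{\phi_t(x):|t|\le 1\}$ is compact. Thus the doubling rule forces a flow in the same class in which Eq. (1) does not.

## 6 Conclusion

The SGDIR rule does not characterize flows among smooth families of diffeomorphisms of $\mathbb R^3$ or of an open box, even when inverse consistency is added. A correct version of [1, Proposition 1] needs a hypothesis of another kind, or other pairs of times.

Our examples involve large deformations, are not real-analytic, and are uncontrolled at infinity or at the boundary. We make no claim about exact solutions that extend smoothly to a closed box, or about dimensions one and two. The result concerns the regularizer alone and does not bear on the experimental findings of [1].

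## 7 Appendix

We establish four lemmas and then prove the theorem. Conjugating by a product diffeomorphism, we may assume $\Omega=\mathbb R^3$.

### 7.1 A Finite System of Shears

Let $\mathcal V=\{-1,0,1\}^3\setminus\{0\}$. Let $\mathcal X$ be the finite set of vector fields
$$X(x)=(\ell\cdot x+c)\,v,\qquad \ell,v\in\mathcal V,\quad \ell\cdot v=0,\quad c\in\{-1,0,1\}.$$
It is closed under negation, and $\exp(\tau X)x=x+\tau X(x)$. Two such fields commute if they have the same $v$ or the same $\ell$. Extend $X$ linearly to $\mathbb R^4$ by $\tilde X(y,y_0)=(\ell\cdot y+cy_0)v$.

**Lemma 1.** *There are $\varepsilon>0$ and an open cover $(U_i)_{i\in\mathbb Z/N}$ of the unit sphere of $\mathbb R^4$ with the following property. For each $i$, every $X\in\mathcal X$ has a splitting inside $\mathcal X\cup\{0\}$ whose nonzero leaves $Y$ satisfy $|\tilde Y|\ge\varepsilon$ on $U_i$.*

*Proof.* First, if $v,\ell\in\mathcal V$ are orthogonal, then $\ell=\ell_1+\ell_2$ with $\ell_1,\ell_2\in\mathcal V$ forming a basis of $v^\perp$. Up to signed permutations there are three cases:

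- For $v=(1,0,0)$ or $(1,1,0)$, the set $\mathcal V\cap v^\perp$ has the form $\{\pm p,\pm p',\pm p\pm p'\}$. Use $p=(p+p')+(-p')$, its analogues, and the evident decompositions of $\pm p\pm p'$.
- For $v=(1,1,1)$, the set consists of the vectors $e_i-e_j$. Use $e_i-e_j=(e_i-e_k)+(e_k-e_j)$.

The same statement holds with $v$ and $\ell$ interchanged.

Now fix a unit vector $\xi=(y,y_0)$. We split $X$ so that no nonzero leaf vanishes at $\xi$. If $\tilde X(\xi)\ne0$, no splitting is needed.

Suppose $\tilde X(\xi)=0$ and $\xi\notin\mathbb R(v,0)$. Write $\ell=\ell_1+\ell_2$ as above and $c=c_1+c_2$ with $c_1,c_2\in\{-1,0,1\}$. The two resulting fields commute and take opposite values at $\xi$.

- If $y_0\ne0$, there are at least two admissible values of $c_1$, and one of them makes the values at $\xi$ nonzero.
- If $y_0=0$, the values are nonzero because $\ell_1,\ell_2$ span $v^\perp$ and $y\notin\mathbb Rv$.

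Finally, suppose $\xi\in\mathbb R(v,0)$. Write $v=v_1+v_2$ with $v_1,v_2\in\mathcal V$ forming a basis of $\ell^\perp$. Neither is parallel to $v$, so both resulting fields fall under the previous case.

Since $\mathcal X$ is finite, the chosen leaves stay bounded away from zero on a neighborhood of $\xi$. Compactness of the sphere completes the proof. ∎

Put $M=20/\varepsilon$ and call the elements of $M\mathcal X$ *labels*. A *type* is a pair $q=(X_q,i)$, consisting of a label and a *phase* $i\in\mathbb Z/N$. For each type, fix the splitting of $X_q$ that Lemma 1 gives for $U_{i+1}$, multiplied by $M$. Its nonzero leaves $Y_j$ define the *children* $(Y_j,i+1)$ of $q$.

Iterating gives an infinite, finitely branching tree rooted at $q$. We write $X_\omega$ for the label at a vertex $\omega$. At every non-initial vertex of phase $i$, we have $|\tilde X_\omega|\ge20$ on $U_i$.

Let
$$h(x)=\sqrt{1+|x|^2},\qquad K_R=\{h\le R\}.$$
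A closed ball $B$ is *small, of phase $i$*, if:

- $(x,1)/h(x)\in U_i$ for all $x\in B$;
- the function $h$, and $|Y|$ for each label $Y$ with $|\tilde Y|\ge20$ on $U_i$, vary on $B$ by a factor of at most $1.1$.

All sufficiently small balls about any given point have this property for some $i$.

For such $B$ and $Y$, put $g=\exp Y$. If $x\in B$ and $m$ is a nonzero integer, then $|Y(x)|\ge20h(x)$. Moreover, $h(g^mx)$ differs from $|m||Y(x)|$ by at most $h(x)$. Therefore
$$h(g^mx)\ge19|m|\,h(x),\qquad \max_{g^mB}h\le\frac{1.05}{0.95}\cdot1.1\,\min_{g^mB}h<2\min_{g^mB}h.\tag{3}$$
In particular, the sets $g^mB$, $m\in\mathbb Z$, are pairwise disjoint and locally finite.

### 7.2 Moving a Conjugator to Infinity

Let $\mathcal G$ be the group of smooth families $\kappa(u)$, $u\in[0,1]^2$, with $\kappa(0)=Id$. Statements about supports, commutation, or being the identity on a set are meant for all $u$ simultaneously.

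**Lemma 2.**

(a) *If $y\in\mathcal G$ is supported in a compact subset of an open set $O$, then $y$ is a finite product of elements of $\mathcal G$, each supported in a small ball contained in $O$.*

(b) *If $\kappa\in\mathcal G$ is the identity on $K_\mu$, then $\kappa=Fy$ with $F,y\in\mathcal G$, where $F$ is the identity on $K_{2\mu}$ and $y$ has compact support in $\{h\ge\mu\}$.*

*Proof.* (a) Cover the support by finitely many interiors of small balls in $O$. Choose smooth functions $\chi_1,\dots,\chi_l$, supported in these balls, whose sum is $1$ on the support.

For a large integer $L$, the element $y$ is the product of the factors $f(u)=y(ku/L)\,y((k-1)u/L)^{-1}$, $1\le k\le L$. These are uniformly $C^1$-close to the identity. For each such $f$, the maps
$$f_i=Id+(\chi_1+\dots+\chi_i)(f-Id),\qquad 0\le i\le l,$$
therefore belong to $\mathcal G$. Each $f_{i-1}^{-1}f_i$ is supported in the $i$-th ball, and their product is $f$.

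(b) The velocity field of the isotopy $\tau\mapsto\kappa(\tau u)^{-1}$, $0\le\tau\le1$, vanishes on $K_\mu$. Multiply it by a compactly supported cutoff that equals $1$ on $\bigcup_u\kappa(u)^{-1}K_{2\mu}$. Integrate up to $\tau=1$ and call the result $y(u)^{-1}$. Then $y^{-1}=\kappa^{-1}$ on $K_{2\mu}$, so we may take $F=\kappa y^{-1}$. ∎

**Lemma 3.** *Let $q$ be a type and $\kappa\in\mathcal G$. One can attach elements $\kappa_\omega\in\mathcal G$ to the vertices of the tree of $q$, with $\kappa$ at the initial vertex, so that:*

(i) *all children of $\omega$ carry the same element $\kappa'_\omega$, and $\kappa_\omega^{-1}\kappa'_\omega$ commutes with $\exp X_\omega$;*

(ii) *on each compact set, all but finitely many $\kappa_\omega$ are the identity.*

*Proof.* A *$\mu$-move* at $\omega$ multiplies the current element on the right by some $z\in\mathcal G$ and hands the product to all children of $\omega$. Here $z$ must commute with $\exp X_\omega$ and be the identity on $K_\mu$.

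Say that $y$ can be *cleared on $K_R$ by $\mu$-moves* if, starting from $y$ at any vertex, there are $\mu$-moves down to some finite depth after which the element on every branch is the identity on $K_R$. The move $z=Id$ is always allowed. We can therefore wait, equalize depths, and run such procedures one after another. A left factor that is the identity on $K_R$ does not affect the outcome.

**Claim.** *Let $\mu>0$. If $y\in\mathcal G$ is supported in a compact subset of $\{\mu<h<R\}$, then $y$ can be cleared on $K_R$ by $\mu$-moves.*

We use induction on the least $k\ge0$ with $R\le5^k\mu$. If $k=0$, then $y=Id$.

Let $k\ge1$, and first suppose that $y$ is supported in a small ball $B\subset\{\mu<h<R\}$ of phase $i$. Wait at least one step, until the phase is $i$. On each branch, let $g=\exp X_\omega$ for the current vertex, and set
$$z=\prod_{m\in\mathbb Z}g^my^{-1}g^{-m}.$$
By Eq. (3), the factors have disjoint, locally finite supports in $\{h>\mu\}$. Thus $z\in\mathcal G$, it commutes with $g$, and it is a $\mu$-move. It cancels $y$, leaving
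$$yz=\prod_{m\ne0}g^my^{-1}g^{-m}=Fy'.$$
Here $y'$ collects the finitely many factors for which $g^mB$ meets $K_R$, and $F$ is the identity on $K_R$. By Eq. (3), $y'$ is supported in a compact subset of $\{10\mu<h<2R\}$. Since $2R\le5^{k-1}\cdot10\mu$, the induction hypothesis clears $y'$ on $K_{2R}$ by $10\mu$-moves. This clears $y$ on $K_R$.

For general $y$, write $y=y_1\cdots y_l$ using Lemma 2(a), and clear $y_l$. On each branch the moves have a product $Z$ such that $y_lZ$ is the identity on $K_R$. The other factors are supported in $K_R$, so they commute with $y_lZ$. Hence
$$yZ=(y_lZ)\,y_1\cdots y_{l-1}.$$
Now clear $y_{l-1}$, and continue in the same way. This proves the claim.

To prove the lemma, proceed in stages with $\mu=\frac12,1,2,4,\dots$. At the start of a stage, all current elements are the identity on $K_\mu$. This is true initially because $K_{1/2}$ is empty.

Write each current element as $Fy$ by Lemma 2(b). Use the claim to clear $y$ by $(\mu/2)$-moves on a set $K_R$, where $R\ge2\mu$ is sufficiently large. The stage takes finitely many levels, and we let it take at least one. It ends with elements that are the identity on $K_{2\mu}$. Every element met during the stage is the identity on $K_{\mu/2}$. Each level of the tree is finite, so (ii) follows. ∎

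### 7.3 Allocation of Time Intervals

Give the types distinct binary codes of a common length $\nu$, and put $n=\nu+6$. The *ports* are the words
$$\mathsf p_q=1^n\,0\,\mathrm{code}(q),\qquad \mathsf p_*=1^{2n},$$
where $1^n$ denotes $n$ consecutive ones. The *roots* are the *carriers* $1\mathsf p_q$ and the *sources* $0\mathsf p_q$ and $0\mathsf p_*$. Below, $\rho$ denotes a root and $j\in\{0,1\}^3$.

Let $W^*$ consist of all words $u\mathsf p$ such that $\mathsf p$ is a port and $u$ is a proper, possibly empty, suffix of a word $\mathsf p_qja$. Here $a\in\{0,1\}$, with $a=0$ required when $\mathsf p=\mathsf p_*$. In particular, $W^*$ contains all ports, all roots, and all words $j\rho$.

**Lemma 4.** *The set $W^*$ is prefix-free. It remains so after adjoining the words obtained from it by interchanging $0$ and $1$.*

*Proof.* Neither $u$ nor a code contains $1^n$. Hence $u\mathsf p$ has exactly one maximal run of at least $n$ ones.

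If $\mathsf p=\mathsf p_q$, this run has length at most $n+\nu+4<2n$ and is followed by exactly $\nu+1$ letters. If $\mathsf p=\mathsf p_*$, the run is the final segment $\mathsf p_*$ itself. So a port can occur in a word of $W^*$ only as its final segment. Since every word of $W^*$ ends with a port, none is a proper prefix of another.

Every word of $W^*$ contains $1^n$. None contains $0^n$, because runs of zeros have length at most $\nu+5$. This gives the second assertion. ∎

### 7.4 Proof of Theorem 1

In Steps 1–6 we construct a solution with $\phi_1=E\times Id$, for a given orientation-preserving $E$, and with $\phi_t=Id$ near $0$ and near $-1$. All auxiliary families have a parameter $r\in[-1,1]$, which we often suppress.

**Step 1: a splitting formula.** Each word $j\rho$ contains both letters, so $[j\rho]\subset(-1,1)$. Choose smooth functions $\beta,\beta^*:[-1,1]\to[0,1]$, compactly supported in $(-1,1)$, such that

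- $\beta=1$ on $[-\frac34,\frac78]$ and on every interval $[j\rho]$;
- $\beta^*=1$ on the support of $\beta$.

Let $Y$ be a label with direction $v$. Let $S(u)$ be the linear map that multiplies $v$ by $1+u$ and fixes $v^\perp$. Then $S(u)\exp(\tau Y)S(u)^{-1}=\exp((1+u)\tau Y)$.

Let $H(u)$, $u\in[0,1]$, be a smooth family with $H(0)=Id$. Let $\eta:[-1,1]\to[0,1]$ be smooth and supported in $\operatorname{supp}\beta$. Since $(1+\eta)\beta^*=\beta^*+\eta$, the family $H(\beta)\exp(\eta Y)H(\beta)^{-1}$ is the product of the two commuting families
$$H(\beta)S(\eta)\exp(\beta^*Y)S(\eta)^{-1}H(\beta)^{-1},\qquad H(\beta)\exp(-\beta^*Y)H(\beta)^{-1}.\tag{4}$$
Each has the form
$$\kappa(\theta)\exp(\beta^*X)\kappa(\theta)^{-1},\qquad \kappa\in\mathcal G,\quad\theta=(\beta,\eta),\tag{5}$$
with label $X=Y$ or $X=-Y$. Note that $\theta=0$ near $r=\pm1$, and that $\theta(r)\ne0$ implies $\beta^*(r)=1$.

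**Step 2: the endpoint.** Let $V=Me_3$. Choose a smooth isotopy $E_z$, $0\le z\le M$, from $Id$ to $E$, constant near its ends. Extend it to $z\in\mathbb R$ by $E_{z+M}=E\,E_z$. Put
$$H(u)(x',z)=(E_{uz}(x'),z),\qquad k=H(1).$$
Then $H(0)=Id$ and $k\exp(V)k^{-1}=(E\times Id)\exp V$.

Choose smooth nondecreasing functions $\alpha_1,\alpha_2$ that pass from $0$ to $1$ on $[\frac18,\frac14]$ and on $[\frac34,\frac78]$, respectively. Set
$$\Phi(r)=k\exp(\alpha_1(r)V)k^{-1}\exp(-\alpha_2(r)V).$$
Thus $\Phi=Id$ for $r\le\frac18$, and $\Phi=E\times Id$ for $r\ge\frac78$.

For $r\le\frac14$, both $\Phi(r)$ and $\Phi(\sigma_1r)$ lie in the flow $k\exp(\tau V)k^{-1}$. For $r\ge\frac14$, both are products of $E\times Id$ with a vertical translation. They therefore commute for all $r$, and
$$\Phi(r)\Phi(\sigma_1r)^{-1}=\big[k\exp(-\eta_1V)k^{-1}\big]\,\exp(\eta_2V),\qquad \eta_i=\alpha_i\circ\sigma_1-\alpha_i.\tag{6}$$
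The functions $\eta_1,\eta_2$ take values in $[0,1]$ and are supported in $[-\frac34,\frac14]$ and $[\frac12,\frac78]$. We may thus replace $k$ by $H(\beta)$ in Eq. (6).

We split this family in three levels. First separate the two factors, which commute because one is the identity at each $r$. Next write $\pm V$ as a sum of commuting labels, using $V=M(x_1+1)e_3-Mx_1e_3$. Finally apply Eq. (4), taking $H\equiv Id$ for the pieces of the second factor. The result is a splitting with eight leaves of the form (5). We assign it to the source $0\mathsf p_*$.

**Step 3: destinations.** We index the leaves of a root $\rho$ by the words $j\rho$, and give each nontrivial leaf a type, called its *destination*.

- For a carrier $1\mathsf p_q$, the nontrivial leaves correspond to the children of $q$, which are their destinations.
- A source $0\mathsf p_q$ has two nontrivial leaves, in fixed positions, with labels $-X_q$ and $X_q$.
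- The source $0\mathsf p_*$ has the eight leaves of Step 2.

A source leaf with label $X$ has destination $(X,0)$.

Put $b_\rho=\beta$ for carriers and $b_\rho=\beta^*$ for sources. Define
$$\gamma_q(\sigma_{j\rho}r)=b_\rho(r)\quad\text{if $j\rho$ has destination $q$},$$
and $\gamma_q=0$ elsewhere. By Lemma 4, $\gamma_q$ is well defined and smooth, and $0\le\gamma_q\le\beta$.

We assign the family $\exp((\gamma_q-\beta)X_q)$ to the source $0\mathsf p_q$. Split it by Eq. (4), with $Y=-X_q$, $\eta=\beta-\gamma_q$ and $H\equiv Id$. Its two leaves have the labels announced above. Every nontrivial source leaf now has the form (5).

**Step 4: conjugators.** For each of the finitely many nontrivial source leaves $j_0\rho_0$, apply Lemma 3 to its destination and its element $\kappa$. Attach a word $w_\omega$ to each vertex of the resulting tree:

- the initial vertex receives $j_0\rho_0$;
- the child with index $j$ of a vertex $\omega$ of type $q$ receives $j\,1\mathsf p_q\,w_\omega$.

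Each $w_\omega$ is a concatenation of blocks from the prefix-free set $\{j\rho\}$, and exactly its last block comes from a source. Hence the words $w_\omega$, over all the trees, are distinct and form a prefix-free set. The first block of $w_\omega$ is a leaf whose destination is the type of $\omega$.

For each vertex $\omega$ of type $q$, define
$$k_q(\sigma_{w_\omega}r)=\kappa_\omega(\theta(r)),\qquad k'_q(\sigma_{w_\omega}r)=\kappa'_\omega(\theta(r)),$$
where $\theta$ belongs to the source leaf of that tree. At all other parameter values put $k_q=k_q'=Id$.

These are smooth families. Each piece is the identity near the ends of its interval. By Lemma 3(ii), only finitely many pieces differ from the identity on any given compact subset of $\mathbb R^3$.

They have three further properties.

**(A)** $k_q\exp(\beta X_q)k_q^{-1}=k'_q\exp(\beta X_q)k_q'^{-1}$. Indeed, $k_q$ and $k_q'$ differ only on the intervals $[w_\omega]$. There $\beta=1$, so Lemma 3(i) applies.

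**(B)** Suppose $j\rho$ has destination $q$. If $\rho$ is a source, then $k_q\circ\sigma_{j\rho}$ is the conjugator $\kappa(\theta)$ of that leaf. If $\rho=1\mathsf p_{q'}$, then $k_q\circ\sigma_{j\rho}=k'_{q'}$. Both statements follow from the definition of $w_\omega$.

**(C)** If $k_q(r)\ne Id$, then $\gamma_q(r)=\beta(r)=1$. To see this, write $r=\sigma_{j\rho}r'$, where $j\rho$ has destination $q$. Then $\beta(r)=1$. By (B), either $\rho$ is a source and $\theta(r')\ne0$, or $\rho$ is a carrier and $r'$ lies in some $[w_\omega]$. In both cases $b_\rho(r')=1$.

We assign the family in (A) to the carrier $1\mathsf p_q$. The fixed splitting of $X_q$, with leaves $Y_j$, gives it a splitting with leaves $k'_q\exp(\beta Y_j)k_q'^{-1}$.

**Step 5: definition of $\phi$.** Every root $\rho$ now carries a splitting $(F_{w,\rho})_{|w|\le3}$. Define
$$\begin{aligned}
\phi^{w\rho}&=F_{w,\rho} &&\text{for }|w|\le3,\\
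\phi^{uj\rho}&=F_{j,\rho} &&\text{if $j\rho$ has destination $q$ and $u$ is a suffix of }\mathsf p_q,\\
\phi^{1\mathsf p_*}&=\Phi\circ\sigma_1.
\end{aligned}$$
Let $W$ be the finite set of words used here. Put $\phi_t=Id$ outside their intervals.

Call the words $\mathsf p_qj\rho\in W$ and the word $1\mathsf p_*=\mathsf p_*1$ *terminal*. Let $W'$ consist of the ports and the nonterminal words of $W$. Then $W'\subset W^*$, so $W'$ is prefix-free. Each terminal word extends a port, and those extending the same port are prefix-free. Hence $W$ is prefix-free too.

Every family used above is the identity near both ends of its interval. The only exception is $\phi^{1\mathsf p_*}$, which equals $E\times Id$ near the end $t=1$. So $\phi$ is a well-defined smooth family with $\phi_1=E\times Id$. It is the identity near $-1$ and near $0$, since neither point is interior to one of the intervals. By continuity in $t$, every $\phi_t$ preserves orientation.

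**Step 6: verification of the rule.** By continuity, it suffices to check Eq. (1) at non-dyadic $s$. Deleting the first letter of any word of $W$ gives a word of $W'$. This has two consequences:

- If $s$ lies in no interval $[w]$ with $w\in W'$, then all three maps in Eq. (1) are the identity.
- If $w\in W'$ and $aw\notin W$, then $\phi^{aw}=Id$, because $W'$ is prefix-free.

It remains to verify Eq. (2) for $w\in W'$. There are four cases.

*Case 1: $w=w'\rho$ with $|w'|<3$.* Eq. (2) is the definition of a splitting.

*Case 2: $w=uj\rho$ is nonterminal.* If the leaf $j\rho$ is nontrivial, exactly one of $0w,1w$ belongs to $W$, and it carries the same family as $w$. If the leaf is trivial, all three families are the identity.

*Case 3: $w=\mathsf p_*$.* Since $\Phi=Id$ on $[-1,0]$, we have $\phi^{\mathsf p_*}=\Phi$. The words $0\mathsf p_*$ and $1\mathsf p_*$ carry $\Phi\,(\Phi\circ\sigma_1)^{-1}$ and $\Phi\circ\sigma_1$. These commute by Step 2, and their product is $\Phi$.

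*Case 4: $w=\mathsf p_q$.* The interval $[\mathsf p_q]$ contains exactly the copies of the leaves with destination $q$. By (B) and the definition of $\gamma_q$,
$$\phi^{\mathsf p_q}=k_q\exp(\gamma_qX_q)k_q^{-1},\qquad \phi^{1\mathsf p_q}=k_q\exp(\beta X_q)k_q^{-1},\qquad \phi^{0\mathsf p_q}=\exp((\gamma_q-\beta)X_q).$$
Where $k_q=Id$, Eq. (2) is the group law for the flow of $X_q$. Elsewhere, (C) shows that the first two maps coincide and the third is the identity.

**Step 7: both endpoints.** Construct $\phi^+$ from $E_+$ and $\phi^-$ from $E_-^{-1}$, using the same set $W^*$. Put $\psi_t=(\phi^-_{-t})^{-1}$. Since $\sigma_0(-s)=-\sigma_1(s)$ and the factors in Eq. (1) commute, $\psi$ also solves Eq. (1). Its intervals correspond to words with $0$ and $1$ interchanged.

By Lemma 4 and Step 6, for each non-dyadic $s$, one of $\phi^+$ and $\psi$ is the identity at all three times $s,\sigma_0s,\sigma_1s$. Therefore
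$$\phi_t=\phi_t^+\,(\phi^-_{-t})^{-1}$$
solves Eq. (1). It is smooth, equals the identity near $0$, and has the prescribed endpoints.

If $E_-=E_+^{-1}$, take $\phi^-=\phi^+$. Then $\phi_{-t}=\phi^+_{-t}(\phi_t^+)^{-1}=\phi_t^{-1}$ for all $t$. ∎

### 7.5 Proof of Corollary 1

(a) Apply Theorem 1 with $E_-=Id$ and $E_+\ne Id$.

(b) Apply Theorem 1 with $E_+=\operatorname{diag}(-2,-\frac12)$ and $E_-=E_+^{-1}$. Suppose that $\psi$ is differentiable and $\psi\circ\psi=A=\operatorname{diag}(-2,-\frac12,1)$. Then $\psi$ commutes with $A$, so it preserves the fixed line of $A$. On that line it is a continuous involution, and hence has a fixed point $p$.

The real matrix $D\psi(p)$ has square $A$. It commutes with $A$, whose diagonal entries are distinct, so it is diagonal. Its square then has no negative entry, a contradiction. If $A$ were the time-one map of a stationary $C^1$ field, the time-$\frac12$ map would be such a $\psi$.

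(c) Put $K'=\bigcup_t\phi_t(K)$, which contains $K$. Multiply the velocity field $(\partial_t\phi_t)\circ\phi_t^{-1}$ by a cutoff that is compactly supported in $\Omega$ and equals $1$ on $\bigcup_t\phi_t(K')$. Integrate from $t=0$. The new family agrees with $\phi$ on $K'$, so all compositions in Eq. (1) are unchanged on $K$. ∎
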